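\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\avg}[2]{\langle #1\rangle_{#2}}
\newcommand{\ind}[1]{\mathbf{1}_{#1}}
\newcommand{\eop}{\hfill$\blacksquare$\medskip}

\title{\LARGE\bf Exact Identification of a Class of Perturbed Polynomial Systems via Harmonics of a Single Sinusoid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One sinusoid is shown to identify exactly an arbitrarily large number of parameters of a perturbed nonlinear plant. The plants considered have a scalar additive input and a polynomial injection of a scalar output. They satisfy a relative degree condition on the highest power and an algebraic identifiability condition. If the motion is exponentially stable, then, for every bounded exogenous perturbation and almost every amplitude and frequency in the stability range, a finite-dimensional estimation law converges at the rate $t^{-1/2+\varepsilon}$. Neither excitation nor independence from the perturbation is assumed. The exponent $1/2$ is optimal when an unknown input gain is matched with the perturbation. For sufficiently smooth perturbations and almost every sufficiently high frequency, boundedness can replace stability. In the stable case, an arbitrarily weak feedback removes the relative degree condition. Under a matching condition, the state and a Lipschitz perturbation are reconstructed at the same rate.
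\end{abstract}

\section{Introduction}
An adaptive observer faces two classical obstacles. The first is excitation: in a linear plant, one sinusoid identifies at most two parameters \cite{BS}. The second is bias: a perturbation passes through the plant into the regressor, so even a persistently exciting regressor usually gives only a bounded error.

Glushchenko and Lastochkin \cite{GL} addressed the bias for nonlinear systems with output injection. They combined dynamic regressor extension and mixing (DREM) \cite{DREM} with an annihilation procedure, and suggested that one regressor element independent from the perturbation is enough to make the error arbitrarily small. Their example is a Duffing oscillator with two parameters and a sinusoidal input. However, the annihilator exists only if at least half of the elements are independent, as is made explicit in \cite{GLann,GL26}. If these elements are filtered copies of one sinusoid, the accompanying excitation condition again limits the number of parameters to two. Two difficulties therefore remain:

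\textbf{MD1.} The required number of independent signals grows with the number of parameters.

\textbf{MD2.} Independence and excitation are postulated along the unknown perturbed trajectory. Which inputs and perturbations ensure both is asked in \cite{GLiv}, already for linear plants.

Other approaches resolve parts of this problem. Finite-frequency identification \cite{Alex} and instrumental variable DREM \cite{GLiv} are exact for perturbed linear plants, but use more frequencies as the order grows. Randomized methods tolerate almost arbitrary noise in linear models by means of broadband inputs \cite{Gran,SBR}. The idea that a nonlinearity helps identification is also known. Lin and Kanellakopoulos \cite{LK} showed that it can reduce the richness required of a reference signal in unperturbed adaptive tracking, and higher harmonics are used in harmonic balance identification \cite{YKW}. Recent results for analytic systems assume stochastic noise and random inputs \cite{MGDL}, or exact data \cite{BHOT}. None of these works shows that the harmonics of a single sinusoid remain informative under an arbitrary perturbation.

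This is proved here for a class of polynomial plants of any order. The signals $\cos k\omega t$ and $\sin k\omega t$ serve as instrumental variables \cite{SS}. By the Plancherel theorem, they are uncorrelated with a given bounded perturbation for almost every $\omega$. The main task is to show that a perturbation, which may be much larger than the input and need not be stationary, cannot make the instruments degenerate. The question reduces to one determinant, whose limit at infinite frequency, after scaling, is nonzero and does not depend on the perturbation. For exponentially stable motions, analytic continuation carries this fact to almost all amplitudes and frequencies. For motions that are only bounded, and possibly chaotic, a recursion for moments gives it at high frequencies, provided the perturbation is smooth.

Section II describes the class of plants. Section III contains the observer, the theorems and their proofs. Section IV applies them to the oscillator of \cite{GL} with eight unknown parameters.

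\textbf{Notation.} The Euclidean and induced norms are denoted by $\|\cdot\|$, the adjugate matrix by $\adj$, and the imaginary unit by $i$. The symbol $\ind{E}$ equals $1$ if $E$ holds and $0$ otherwise. For a formal power series $F$, $[Z^k]F$ is the coefficient of $Z^k$. The letter $\mathcal C$ denotes positive constants that may change from line to line. ``Almost every'' refers to the Lebesgue measure.

\section{Problem Statement}
Consider, for $t\ge0$, the plant
\begin{equation}\label{plant}
\dot x=Ax+\phi(y,u)+G(y,u)\theta+D\delta(t),\qquad y=Cx,\qquad x(0)=x_0,
\end{equation}
with $x\in\R^n$ and scalar measured signals $u$, $y$. The vector $\theta\in\R^q$, the perturbation $\delta$ and $x_0$ are unknown. The other data are known, and $(A,C)$ is detectable.

\emph{\textbf{Assumption 1.} The perturbation is a bounded measurable function of time. Neither $\delta$ nor $x_0$ depends on the choice of the input.}

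\emph{\textbf{Assumption 2.} For some vectors $g_j(\theta)\in\R^n$, affine in $\theta$,}
\begin{equation}\label{poly}
\phi(y,u)+G(y,u)\theta=g_0(\theta)u+\sum_{j=1}^d g_j(\theta)y^j .
\end{equation}

The argument $\theta$ is omitted when it is the true value. Let $r_j$ be the least $r\ge1$ with $CA^{r-1}g_j\ne0$, and put $h_j=CA^{r_j-1}g_j$. If there is no such $r$, then $r_j=\infty$. Otherwise $r_j\le n$.

\emph{\textbf{Assumption 3.} $d\ge2$, the relative degrees $r_0$ and $r_d$ are finite, and}
\begin{equation}\label{dom}
\kappa:=\frac{r_d}{d-1}<\frac{r_j}{j-1},\qquad 2\le j<d .
\end{equation}

For finite $r_d$, inequality \eqref{dom} holds whenever $r_d\le r_j$ for $2\le j<d$. This covers quadratic plants, odd cubic plants, polynomial Lur'e systems (where $g_2,\dots,g_d$ are parallel), and all plants with $Cg_d\ne0$.

The input is
\begin{equation}\label{input}
u(t)=a\cos\omega t,\qquad a>0,\quad\omega>0 .
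\end{equation}
Writing $\tilde\theta=\hat\theta-\theta$, $\tilde x=\hat x-x$ and $\tilde\delta=\hat\delta-\delta$, the goal is to ensure that, for every $\varepsilon>0$,
\begin{subequations}
\begin{align}
\|\tilde\theta(t)\|&=O(t^{-1/2+\varepsilon}),\label{goalA}\\
\|\tilde x(t)\|+\|\tilde\delta(t)\|&=O(t^{-1/2+\varepsilon}).\label{goalB}
\end{align}
\end{subequations}

A solution of \eqref{plant} is called \emph{$(R,\lambda)$-stable} if $\|x(t)\|\le R$ and the transition matrix $\Psi$ of its linearization satisfies $\|\Psi(t,\tau)\|\le Re^{-\lambda(t-\tau)}$ for all $t\ge\tau\ge0$. The matrix of this linearization is
\[
J(y(t))=A+\sum_{j=1}^d j\,y^{j-1}(t)\,g_jC .
\]
A solution is \emph{stable} if it is $(R,\lambda)$-stable for some $R,\lambda>0$. The solution from $x_0$ with $u=0$ and the given $\delta$ is called the \emph{unprobed motion}.

The class \eqref{poly} is narrower than the one in \cite{GL}. In exchange, the errors must vanish, and no excitation or independence condition is imposed on the signals.

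\section{Main result}
Subsection A presents the estimation law and the main theorem, which is proved in Subsection B. Subsection C removes Assumption 3 by feedback and examines sharpness. Subsection D treats the state and the perturbation.

\subsection{Exact estimation of unknown parameters}
Choose $K$ so that $A_K=A-KC$ is Hurwitz. As in \cite{Kre,GL}, introduce the filters
\begin{equation}\label{filters}
\dot\chi=A_K\chi+Ky+\phi(y,u),\qquad \dot\Omega=A_K\Omega+G(y,u),
\end{equation}
with zero initial conditions. The error $e=x-\chi-\Omega\theta$ obeys $\dot e=A_Ke+D\delta$, $e(0)=x_0$. Hence
\begin{equation}\label{lre}
z=\varphi^\top\theta+w,\qquad z=y-C\chi,\quad\varphi^\top=C\Omega,\quad w=Ce .
\end{equation}
The signal $w$ is bounded and does not depend on $(a,\omega)$.

Set $N=2n(d-1)+1$ and $\zeta(t)=[\cos\omega t,\ \sin\omega t,\ \dots,\ \cos N\omega t,\ \sin N\omega t]^\top$. The regression \eqref{lre} is extended twice and then mixed:
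\begin{equation}\label{law}
\begin{gathered}
\dot Y=\zeta z,\qquad\dot\Phi=\zeta\varphi^\top,\qquad
\dot{\mathcal N}=\Phi^\top Y,\qquad\dot{\mathcal M}=\Phi^\top\Phi,\\
\hat\theta=\frac{\adj\{\mathcal M\}\,\mathcal N}{\det\mathcal M}.
\end{gathered}
\end{equation}
Here $\mathcal M(0)=I_q$ and the other initial conditions are zero, so $\det\mathcal M\ge1$. The law uses neither $D$ nor a bound on $\delta$.

To state the identifiability condition, define for $0\le j\le d$ and $v\in\R^q$
\begin{align*}
p_j(s;\theta)&=C\adj\{sI-A\}g_j(\theta)-\ind{j=1}\det(sI-A),\\
\tilde p_j(s;v)&=p_j(s;\theta+v)-p_j(s;\theta),\\
S_j(s;v)&=p_1(s;\theta)\tilde p_j(s;v)-p_j(s;\theta)\tilde p_1(s;v).
\end{align*}
The polynomials $S_j$ are linear in $v$ and have degree at most $2n-1$ in $s$. For any column $g$, the rank-one update formulas give
\begin{equation}\label{rankone}
C\adj\{sI-A-gC\}=C\adj\{sI-A\},\qquad
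\det(sI-A-gC)=\det(sI-A)-C\adj\{sI-A\}g .
\end{equation}
Thus, for $j\ne1$, the transfer function $T_j(s)=C(sI-A-g_1C)^{-1}g_j$ equals $-p_j/p_1$. The identity $S_j\equiv0$ means that $\theta$ and $\theta+v$ have the same $T_j$. Consider the implication
\begin{equation}\label{ident}
S_2(\cdot;v)\equiv\dots\equiv S_d(\cdot;v)\equiv0,\quad S_0(i\omega;v)=0\qquad\Longrightarrow\qquad v=0 .
\end{equation}
This is a rank condition on a matrix polynomial in $\omega$. It holds either for no $\omega$ or for all but finitely many. The following conditions will be used.
\begin{itemize}
\item[\textbf{C1)}] Implication \eqref{ident} holds for some $\omega>0$.
\item[\textbf{C2)}] For a rectangle $\Pi=[0,a_0]\times[\omega_1,\omega_2]$ with $\omega_1>0$, there are $R,\lambda>0$ such that the solutions from $x_0$ under all inputs $a\cos(\omega t+\psi)$, $(a,\omega)\in\Pi$, $\psi\in\R$, are $(R,\lambda)$-stable.
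\item[\textbf{C3)}] The first $2nN$ derivatives of $\delta$ exist and are bounded.
\end{itemize}

\medskip
\textbf{Theorem 1.} \emph{Let Assumptions 1--3 and \textbf{C1} hold, and let the input \eqref{input} and the law \eqref{law} be applied.}
\begin{itemize}
\item[a)] \emph{If \textbf{C2} holds, then \eqref{goalA} holds for almost every $(a,\omega)\in\Pi$. If the unprobed motion is stable, then there is $a_0>0$ such that \textbf{C2} holds for every frequency interval.}
\item[b)] \emph{If \textbf{C3} holds, then there is a null set $\mathcal Z\subset(0,\infty)$ with the following property. For all $a,R>0$ there is $\omega^*$ such that, for every $\omega\ge\omega^*$ outside $\mathcal Z$, \eqref{goalA} holds along every solution with $\sup_t\|x(t)\|\le R$.}
\end{itemize}
\medskip

The exceptional sets and the thresholds may depend on the plant and on $\delta$, and in a) also on $x_0$. In case a), drawing $(a,\omega)$ once from the uniform distribution on $\Pi$ gives convergence with probability one. Condition \textbf{C2} is close to the convergence property used to define nonlinear frequency responses \cite{PWN}, and it does not require $\delta$ to be small. For example, it holds for all bounded $\delta$ and all $\Pi$ in the plant $\dot x=A_1x-C^\top y^3+g_0u+D\delta$ with $A_1+A_1^\top<0$.

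Condition \textbf{C1} admits arbitrarily many parameters. Let $(A,C)$ be observable, and let the unknowns be all entries of $g_1,\dots,g_d$ together with a scalar gain multiplying a known input vector, so that $q=nd+1$. Suppose that $p_1,\dots,p_d$ have no common root. Then the identities $p_1\tilde p_j=p_j\tilde p_1$ imply that $p_1$ divides $\tilde p_1$. Comparing degrees gives $\tilde p_1=0$, and hence $\tilde p_j=0$ for $j\ge2$. If $p_0(i\omega)p_1(i\omega)\ne0$, the remaining equation fixes the gain, and $v=0$ by observability.

\subsection{Proof of Theorem 1}
For $t\ge1$ put
\[
\avg{f}{k}=\frac1t\int_0^tf(\tau)e^{-ik\omega\tau}d\tau,\qquad c_{jk}(t)=\avg{y^j}{k},\qquad W(t)=\int_0^t\zeta w\,d\tau ,
\]
so that $Y=\Phi\theta+W$. To any array $c=(c_{jk})$ associate the square matrix of size $2n(d-1)$
\[
\mathcal B(c)=\big[\,k^l c_{jk}\,\big],\qquad\text{rows: }2\le k\le N,\qquad\text{columns: }2\le j\le d,\ \ 0\le l\le 2n-1 .
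\]
Multiplying $c_{jk}$ by a factor that depends only on $k$, or only on $j$, rescales the rows or the columns of $\mathcal B(c)$. Let $\Delta(t)=\det\mathcal B(c(t))$.

\medskip
\textbf{Lemma 1.} \emph{Let the solution be bounded, let \eqref{ident} hold at $\omega$, and suppose that for every $\varepsilon>0$}
\begin{align}
\int_0^t\|W\|^2d\tau&=O(t^{2+\varepsilon}),\label{valid}\\
\int_{t/2}^t|\Delta|^2d\tau&\ge t^{1-\varepsilon}\quad\text{for all sufficiently large }t.\label{relevant}
\end{align}
\emph{Then \eqref{goalA} holds. Moreover, \eqref{valid} holds for all $\omega$ outside a null set that does not depend on $a$ or $x_0$.}

\emph{Proof.} If $X$ is bounded and $\dot X=A_KX+f$, integration by parts gives
\[
\avg Xk=(s_kI-A_K)^{-1}\avg fk+O(1/t),\qquad s_k=ik\omega .
\]
Apply this to \eqref{filters} and use \eqref{rankone}. With $f_0=u$ and $f_j=y^j$ for $j\ge1$, we obtain, uniformly in unit vectors $v$,
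\begin{align*}
\sum_{j=0}^d\tilde p_j(s_k;v)\avg{f_j}{k}&=\det(s_kI-A_K)\avg{\varphi^\top v}{k}+O(1/t),\\
\sum_{j=0}^d p_j(s_k;\theta)\avg{f_j}{k}&=-\det(s_kI-A_K)\avg{w}{k}+O(1/t).
\end{align*}
For $1\le k\le N$, both right-hand sides are $O(E)$, where $E=(1+\|W\|+\|\Phi v\|)/t$. Multiply the first equation by $p_1$ and the second by $\tilde p_1$, and subtract. The term with $j=1$ cancels. Since $\avg uk=\frac a2\ind{k=1}+O(1/t)$,
\begin{equation}\label{elim}
\frac a2S_0(i\omega;v)\ind{k=1}+\sum_{j=2}^dS_j(ik\omega;v)\,c_{jk}=O(E).
\end{equation}
Let $\sigma$ collect the coefficients of the polynomials $k\mapsto S_j(ik\omega;v)$, $2\le j\le d$. The equations with $k\ge2$ read $\mathcal B(c)\sigma=O(E)$. As $c$ is bounded, multiplication by $\adj\{\mathcal B(c)\}$ gives $\Delta\sigma=O(E)$. The equation with $k=1$ then gives $\Delta S_0(i\omega;v)=O(E)$. By \eqref{ident}, $\|\sigma\|+|S_0(i\omega;v)|$ has a positive lower bound on the unit sphere. Therefore
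\[
t^2|\Delta(t)|^2\le\mathcal C\big(1+\|W(t)\|^2+\|\Phi(t)v\|^2\big).
\]
Integrate over $[t/2,t]$ and use \eqref{valid} and \eqref{relevant} with $\varepsilon<1/2$. This yields $\lambda_{\min}(\mathcal M(t))\ge t^{3-\varepsilon}/\mathcal C$ for large $t$.

By \eqref{law}, $\mathcal M\tilde\theta=-\theta+\int_0^t\Phi^\top Wd\tau$. Multiplying by $\tilde\theta^\top(t)$ and applying the Cauchy--Schwarz inequality, we get
\[
\tilde\theta^\top\mathcal M\tilde\theta\le\|\theta\|^2+\int_0^t\|W\|^2d\tau=O(t^{2+\varepsilon}).
\]
This proves \eqref{goalA}.

Finally, $w$ is bounded and independent of $\omega$, so the Plancherel theorem gives $\int_0^\infty\|W(t)\|^2d\omega=O(t)$. By the Fubini theorem, for almost every $\omega$ the integral $\int_1^\infty\|W\|^2\tau^{-2-\varepsilon}d\tau$ is finite for all rational $\varepsilon>0$. This implies \eqref{valid}. The contribution of $x_0$ to $W$ is bounded and does not affect \eqref{valid}. \eop

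It remains to establish \eqref{relevant}. Let $\mathcal E=Z\,d/dZ$ act on formal series without a constant term, so that $\mathcal E^{-1}$ divides the coefficient of $Z^k$ by $k$. The equation
\begin{equation}\label{limit}
U=Z+h_d\,\mathcal E^{-r_d}(U^d)
\end{equation}
determines a series $U=Z+\cdots$ recursively. Put $\gamma_{jk}=[Z^k]U^j$ and $\nu=\kappa+r_0$. The numbers $\gamma_{jk}$, which do not involve $\delta$, will appear as limits of the scaled harmonics.

\medskip
\textbf{Lemma 2.} \emph{$\det\mathcal B(\gamma)\ne0$.}

\emph{Proof.} By induction in \eqref{limit}, $U=\sum_{m\ge0}\upsilon_mh_d^mZ^{1+m(d-1)}$ with all $\upsilon_m>0$. Hence $\gamma_{jk}\ne0$ exactly when $k=j+m(d-1)$ for some $m\ge0$. The sets $\{j+m(d-1):0\le m<2n\}$, $2\le j\le d$, partition $\{2,\dots,N\}$. After a permutation of rows, $\mathcal B(\gamma)$ is therefore block diagonal. Each block is a Vandermonde matrix with distinct nodes, whose rows are multiplied by nonzero numbers. \eop

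Case a) requires two standard facts, which are included with short proofs.

\medskip
\textbf{Lemma 3.} \emph{Given $R,\lambda>0$, the following holds for all sufficiently small $\rho>0$. If a solution is $(R,\lambda)$-stable and its input is changed by a complex function of modulus at most $\rho$, then the solution from the same initial state changes by $O(\rho)$ uniformly in time. Its new transition matrix is bounded by $Re^{-\lambda(t-\tau)/2}$.}

\emph{Proof.} Let $m(t)$ be the supremum over $[0,t]$ of the norm of the difference between the solutions. While $m\le1$, variation of constants gives $m\le(R/\lambda)(\|g_0\|\rho+\mathcal Cm^2)$. As $m$ is continuous and $m(0)=0$, we have $m=O(\rho)$ for all $t$ when $\rho$ is small. The matrix $J$ then changes by $O(\rho)$, and the Gronwall inequality gives the last claim. \eop

\textbf{Lemma 4.} \emph{Let $\mathcal O\ne\mathbb C$ be a convex domain, $\mathcal I\subset\mathcal O$ a compact segment, and $z_*\in\mathcal O$. There is $\mathcal C$ such that every holomorphic function on $\mathcal O$ with $|f|\le1$ and $f(z_*)\ne0$ satisfies}
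\[
\int_{\mathcal I}\log^2|f(z)|\,|dz|\le\mathcal C\log^2|f(z_*)| .
\]

\emph{Proof.} Map $\mathcal O$ conformally onto the unit disc, sending $z_*$ to $0$. The segment becomes an analytic arc in some disc $|z|\le r<1$. Write $f=f_0\prod_\alpha B_\alpha$, where $B_\alpha$ are the Blaschke factors of the zeros and $0<|f_0|\le1$. Then $-\log|f|$ is the sum of the nonnegative functions $-\log|f_0|$ and $-\log|B_\alpha|$.

The $L_2$ norm of each summand on the arc is at most a fixed multiple of its value at $0$. For $f_0$, and for $|\alpha|\ge(1+r)/2$, this follows from the Harnack inequality. For the other $\alpha$, the value at $0$ is at least $\log\frac2{1+r}$, while the logarithmic singularity is uniformly square integrable. The Minkowski inequality completes the proof. \eop

\textbf{Lemma 5.} \emph{Under Assumptions 1--3 and \textbf{C2}, inequality \eqref{relevant} holds for almost every $(a,\omega)\in\Pi$ and every $\varepsilon>0$.}

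\emph{Proof. Step 1: averaging over the phase.} Let $\mathcal Y(t;a,\psi,\omega)$ be the output at time $t$ for the input $\tau\mapsto a\cos(\psi+\omega(\tau-t))$. The actual output is $y(t)=\mathcal Y(t;a,\omega t,\omega)$.

By Lemma 3, there is $\rho_1>0$ such that $\mathcal Y$ is holomorphic for $a$ in the complex $\rho_1$-neighborhood $\mathcal O$ of $[0,a_0]$ and for $|\operatorname{Im}\psi|\le\rho_1$. It is bounded there uniformly in $t\ge0$ and $\omega\in[\omega_1,\omega_2]$. By the decay of $\Psi$, the same is true of
\[
\partial_\omega\mathcal Y=\int_0^tC\Psi(t,\tau)g_0\,a(t-\tau)\sin(\psi+\omega(\tau-t))\,d\tau .
\]
Consequently,
\[
\mathcal Y^j=\sum_{m\in\mathbb Z}b_{jm}(t;a,\omega)e^{im\psi},\qquad|b_{jm}|+|\partial_\omega b_{jm}|\le\mathcal Ce^{-\rho_1|m|}.
\]
Define $\bar c_{jk}(t)=t^{-1}\int_0^tb_{jk}\,d\tau$ and $\bar\Delta=\det\mathcal B(\bar c)$. Then
\[
t(c_{jk}-\bar c_{jk})=\sum_{m\ne k}\int_0^tb_{jm}(\tau;a,\omega)e^{i(m-k)\omega\tau}d\tau .
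\]
The modulus of the $m$th term does not exceed
\[
\Big|\int_0^tb_{jm}(\tau;a,\omega_1)e^{i(m-k)\omega\tau}d\tau\Big|
+\int_{\omega_1}^{\omega_2}\Big|\int_0^t\partial_\omega b_{jm}(\tau;a,\omega')e^{i(m-k)\omega\tau}d\tau\Big|\,d\omega' .
\]
Here $\omega$ occurs only in the exponent. By the Plancherel theorem and the Minkowski inequality, the $L_2(d\omega)$ norm of this expression is $O(e^{-\rho_1|m|}\sqrt t)$. Summing over $m$ and using the boundedness of $c$ and $\bar c$, we obtain
\begin{equation}\label{close}
\iint_\Pi|\Delta(t)-\bar\Delta(t)|^2\,da\,d\omega\le\mathcal C/t .
\end{equation}

\emph{Step 2: the leading term in the amplitude.} Expand the response to the input $\epsilon e^{s\tau}$ in powers of $\epsilon$ as $x(\tau)=\sum_{k\ge0}\epsilon^ke^{ks\tau}X_k(\tau;s)$. Here $X_0$ is the unprobed motion. Put
\[
\eta_k=CX_k,\qquad\beta_{jk}=[Z^k]\Big(\sum_{l\ge0}\eta_lZ^l\Big)^j .
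\]
For $k\ge1$,
\begin{equation}\label{volterra}
\dot X_k=(A-ksI)X_k+\sum_{j=1}^dg_j\beta_{jk}+g_0\ind{k=1},\qquad X_k(0)=0 .
\end{equation}
This is the growing exponential expansion \cite{Rugh}, taken about the unprobed motion. The term $\beta_{jk}$ equals $j\eta_0^{j-1}\eta_k$ plus a polynomial in $\eta_0,\dots,\eta_{k-1}$. So \eqref{volterra} is linear in $X_k$, with matrix $J(\eta_0)-ksI$. By \textbf{C2} and induction, the functions $\beta_{jk}(t;s)$, $k\le N$, are holomorphic in the half-plane $\operatorname{Re}s>-\lambda/(2N)$ and bounded there uniformly in $t$. The same holds for
\[
\Gamma_t(s)=\det\mathcal B\Big(\frac1t\int_0^t\beta(\tau;s)\,d\tau\Big).
\]

The input in Step 1 equals $Z_1e^{i\omega(\tau-t)}+Z_2e^{-i\omega(\tau-t)}$, where $Z_{1,2}=\frac a2e^{\pm i\psi}$. By Lemma 3, $\mathcal Y^j$ is a convergent power series in small $Z_1,Z_2$. Its $k$th harmonic collects the terms $Z_1^{k+l}Z_2^l$, $l\ge0$. Hence
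\[
b_{jk}=(a/2)^k\big(\beta_{jk}(t;i\omega)+O(a^2)\big).
\]
With $N_0=2+\dots+N$, it follows that
\begin{equation}\label{factor}
\bar\Delta(t)=(a/2)^{N_0}\Lambda_t(a,\omega),\qquad\Lambda_t(0,\omega)=\Gamma_t(i\omega).
\end{equation}
The function $\Lambda_t(\cdot,\omega)$ is holomorphic in $\mathcal O$. By the maximum principle near $a=0$, it is bounded uniformly in $t$ and $\omega$.

\emph{Step 3: large real $s$.} Let $\mathcal H_j(s)$ be the causal convolution with kernel $e^{-s\tau}Ce^{A\tau}g_j$. It vanishes if $r_j=\infty$. Otherwise, as $s\to+\infty$, the kernel of $s^{r_j}\mathcal H_j(s)$ differs by $O(1/s)$ in $L_1$ from
\[
h_j\,s^{r_j}\tau^{r_j-1}e^{-s\tau}/(r_j-1)! ,
\]
which is $h_j$ times a probability density concentrating at zero.

Say that a family of functions of time \emph{tends to a constant} if it is uniformly bounded and converges uniformly on $[t_1,\infty)$ for each $t_1>0$. Sums and products preserve this type of convergence. So does $s^{r_j}\mathcal H_j(s)$, which multiplies the limit by $h_j$.

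Put $\hat\beta_{jk}=s^{\nu k-\kappa j}\beta_{jk}$ and $\hat\eta_k=\hat\beta_{1k}$. Then $\hat\beta_{jk}=[Z^k](\sum_l\hat\eta_lZ^l)^j$ and $\hat\eta_0=O(s^{-\kappa})$. Equation \eqref{volterra} becomes
\begin{equation}\label{scaled}
\hat\eta_k=\sum_{j=1}^ds^{\kappa(j-1)}\mathcal H_j(ks)\hat\beta_{jk}+\ind{k=1}\,s^{r_0}\mathcal H_0(s)1 .
\end{equation}
On the right, $\hat\eta_k$ enters through the operator $\sum_j\mathcal H_j(ks)\,j\eta_0^{j-1}$, whose $L_\infty$ gain is $O(1/s)$. For $j<d$, including $j=1$, we have $\kappa(j-1)<r_j$, so the gain of $s^{\kappa(j-1)}\mathcal H_j(ks)$ tends to zero. For $j=d$, this operator multiplies limits by $h_dk^{-r_d}$.

Induction on $k$ and comparison with \eqref{limit} now show that $\hat\eta_k$ tends to $[Z^k]U(h_0Z)$. Hence $\hat\beta_{jk}$ tends to $h_0^k\gamma_{jk}$, and its averages over $[0,t]$ converge uniformly in $t\ge1$. By Lemma 2, there is a real $s_*>0$ such that
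\begin{equation}\label{anchor}
\inf_{t\ge1}|\Gamma_t(s_*)|>0 .
\end{equation}

\emph{Step 4: return to sinusoidal inputs.} Divide $\Gamma_t$ by its uniform upper bound, and apply Lemma 4 in the half-plane with $z_*=s_*$ and $\mathcal I=i[\omega_1,\omega_2]$. By \eqref{anchor},
\[
\int_{\omega_1}^{\omega_2}\log^2|\Gamma_t(i\omega)|\,d\omega\le\mathcal C,\qquad t\ge1 .
\]
The same lemma in $\mathcal O$, with $z_*=0$, gives $\int_0^{a_0}\log^2|\Lambda_t|\,da\le\mathcal C(1+\log^2|\Gamma_t(i\omega)|)$. In view of \eqref{factor},
\begin{equation}\label{logbound}
\iint_\Pi\log^2|\bar\Delta(t)|\,da\,d\omega\le\mathcal C,\qquad t\ge1 .
\end{equation}
By \eqref{close}, \eqref{logbound} and the Fubini theorem, for almost every $(a,\omega)$
\[
\int_2^\infty\frac{\log^2|\bar\Delta(\tau)|}{\tau\log^2\tau}\,d\tau<\infty,\qquad
\int_2^\infty\frac{|\Delta(\tau)-\bar\Delta(\tau)|^2}{\sqrt\tau}\,d\tau<\infty .
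\]
The first bound shows that the mean of $\log^2|\bar\Delta|$ over $[t/2,t]$ is $o(\log^2t)$. The Jensen inequality then gives
\[
\frac2t\int_{t/2}^t|\bar\Delta|^2d\tau\ge\exp\Big(\frac4t\int_{t/2}^t\log|\bar\Delta|\,d\tau\Big)=e^{o(\log t)} .
\]
The second bound gives $\int_{t/2}^t|\Delta-\bar\Delta|^2d\tau=O(\sqrt t)$. Together these estimates prove \eqref{relevant}. \eop

Without stability, the uniform analyticity used above is unavailable. The next lemma works directly with time averages.

\medskip
\textbf{Lemma 6.} \emph{Let Assumptions 1--3 and \textbf{C3} hold. For all $a,R>0$ there is $\omega^*$ such that $\liminf_{t\to\infty}|\Delta(t)|>0$ for every $\omega\ge\omega^*$ and every solution bounded by $R$.}

\emph{Proof.} Put $\ell=2nN$, so that $\ell\ge\nu N$. All estimates below are uniform in $\omega\ge1$, in $t\ge\omega^\ell$, and in solutions bounded by $R$.

Introduce variables $\xi_l$, $l\ge0$, of weight $\kappa+l$, to be evaluated as $\xi_l=CA^lx$. Let $\mathcal P_m$ be the set of polynomials in these variables whose coefficients are functions of time, independent of $\omega$ and bounded together with $m$ derivatives. The coefficients have weight zero. Along solutions, $\dot F=\mathcal L_0F+u\mathcal L_1F$, where
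\[
\mathcal L_0=\partial_t+\sum_l\Big(\xi_{l+1}+\sum_{j=1}^dCA^lg_j\,\xi_0^j+CA^lD\delta\Big)\partial_{\xi_l},\qquad
\mathcal L_1=\sum_lCA^lg_0\,\partial_{\xi_l}.
\]
Both operators map $\mathcal P_m$ to $\mathcal P_{m-1}$ for $1\le m\le\ell$. A term $CA^lg_j\,\xi_0^j\partial_{\xi_l}$ is nonzero only if $l\ge r_j-1$, so it adds at most $\kappa(j-1)-r_j+1$ to the weight. By \eqref{dom}, $\mathcal L_0$ adds at most $1$. Similarly, $\mathcal L_1$ adds at most $1-\nu$. The parts attaining these bounds are
\[
\mathcal L_0^*=\sum_l\xi_{l+1}\partial_{\xi_l}+h_d\,\xi_0^d\,\partial_{\xi_{r_d-1}},\qquad
\mathcal L_1^*=h_0\,\partial_{\xi_{r_0-1}} .
\]

Averaging the derivative of $Fe^{-ik\omega\tau}$ gives, for $k\ge1$,
\begin{equation}\label{moment}
ik\omega\avg Fk=\avg{\mathcal L_0F}{k}+\frac a2\avg{\mathcal L_1F}{k-1}+\frac a2\avg{\mathcal L_1F}{k+1}+O(\omega^{-\ell}).
\end{equation}
If $F\in\mathcal P_m$, $m\le\ell$, has weight at most $\varpi$, then
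\begin{equation}\label{order}
\avg Fk=O(\omega^{\varpi-\nu k}+\omega^{-m}),\qquad k\ge0 .
\end{equation}
Indeed, for $m=0$ or $k=0$ this follows from boundedness, since $F=0$ when $\varpi<0$. The other cases follow from \eqref{moment} by induction on $m$. When $m=\ell$, $k\le N$ and $\varpi\ge0$, the first term in \eqref{order} dominates the second.

Take any sequence of frequencies $\omega\to\infty$, times $t\ge\omega^\ell$ and solutions bounded by $R$. By \eqref{order}, along a diagonal subsequence the limits
\[
m_k(F)=\lim\,(i\omega)^{\nu k-\varpi}\avg Fk,\qquad0\le k\le N,
\]
exist for all monomials $F$ in the $\xi_l$. Here $\varpi$ is the weight of $F$, and principal powers are used. Extend $m_k$ linearly. Boundedness of the solutions gives
\begin{equation}\label{boundary}
m_0(1)=1,\qquad m_k(F)=0\quad\text{if }\varpi>\nu k .
\end{equation}
For a monomial $F$, both $\mathcal L_0F$ and $\mathcal L_1F$ belong to $\mathcal P_\ell$. Multiply \eqref{moment} by $(i\omega)^{\nu k-\varpi-1}$. By \eqref{order}, the terms of lower weight, the term with index $k+1$ and the remainder tend to zero. Thus
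\begin{equation}\label{limrec}
k\,m_k(F)=m_k(\mathcal L_0^*F)+\frac a2\,m_{k-1}(\mathcal L_1^*F),\qquad1\le k\le N .
\end{equation}
Relations \eqref{boundary} and \eqref{limrec} have at most one solution. Indeed, \eqref{boundary} determines $m_0$. Given $m_{k-1}$, each use of \eqref{limrec} raises the weight of the argument of $m_k$ by one, so after finitely many steps \eqref{boundary} applies.

To exhibit the solution, put $\varsigma=ah_0/2$, $\Xi(Z)=U(\varsigma Z)$ and
\[
\Xi_l=\ind{l<r_0}\,\varsigma Z+\ind{l<r_d}\,h_d\,\mathcal E^{l-r_d}(\Xi^d).
\]
Then $\Xi_0=\Xi$ and
\[
\mathcal E\Xi_l=\Xi_{l+1}+\ind{l=r_d-1}h_d\Xi_0^d+\ind{l=r_0-1}\varsigma Z .
\]
By the chain rule, the numbers $[Z^k]F(\Xi_0,\Xi_1,\dots)$ satisfy \eqref{limrec}. They also satisfy \eqref{boundary}, because $\Xi_l$ vanishes to order at least $(\kappa+l)/\nu$. For $l<r_0$, its order is $1$ and $\kappa+l<\nu$. For $r_0\le l<r_d$, its order is $d$ and $\kappa+l<\kappa d$. For all other $l$, $\Xi_l=0$.

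All subsequential limits therefore coincide. Taking $F=\xi_0^j$, we conclude that
\[
(i\omega)^{\nu k-\kappa j}c_{jk}(t)\to\varsigma^k\gamma_{jk}\qquad\text{as }\omega\to\infty,
\]
uniformly in $t\ge\omega^\ell$ and in the solution. Lemma 2 completes the proof. \eop

Theorem 1 now follows. By \textbf{C1}, implication \eqref{ident} fails for only finitely many $\omega$. Lemmas 1 and 5 give the first claim of a), and Lemma 3, applied to the unprobed motion, gives the second. Lemmas 1 and 6 give b). \eop

\subsection{Extension by weak feedback and sharpness}
Assumption 3 can be enforced by the experiment. The next theorem includes linear plants, and $d\ge1$ need only be an upper bound for the degree.

\medskip
\textbf{Theorem 2.} \emph{Let Assumptions 1 and 2 hold, let $r_0<\infty$, and let the unprobed motion be stable. Suppose that no other parameter vector has the same transfer functions $T_0,T_2,\dots,T_d$. Apply}
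\[
u=a\cos\omega t+k_fy^{d'},\qquad d'=n(d-1)+2,
\]
\emph{and the law \eqref{law} with $N=2n(d'-1)+1$. For every sufficiently small $k_f\ne0$, there is $a_0>0$ such that \eqref{goalA} holds for almost every $(a,\omega)\in(0,a_0]\times(0,\infty)$.}

\emph{Conversely, if two parameter vectors have the same $T_0,T_2,\dots,T_d$, then no input distinguishes them when $x_0=0$ and $\delta=0$.}

\emph{Proof.} The closed loop has the form \eqref{poly}, with $g_{d'}=k_fg_0$ and $g_j=0$ for $d<j<d'$. It satisfies Assumption 3, since for $2\le j\le d$
\[
\frac{r_0}{d'-1}\le\frac{n}{n(d-1)+1}<\frac1{d-1}\le\frac{r_j}{j-1}.
\]
As $S_{d'}=k_fS_0$, it also satisfies \textbf{C1}. For $a=0$ and small $k_f$, Lemma 3 and a continuation argument show that the feedback stays $O(k_f)$. It changes the motion and its linearization by $O(k_f)$. So the unprobed motion of the closed loop is stable, and Theorem 1a) applies.

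For the converse, both outputs solve the Volterra equation $y=T_0[u]+\sum_{j\ge2}T_j[y^j]$, whose solution is unique. \eop

The following proposition concerns the necessity of \textbf{C1} and the exponent in Theorem 1a).

\medskip
\textbf{Proposition 1.} \emph{Let Assumptions 1 and 2 hold, and let the input be \eqref{input}.}
\begin{itemize}
\item[i)] \emph{Suppose that $A+g_1C$ has no eigenvalues on the imaginary axis, $\delta=0$, and \textbf{C1} fails. For every $\omega$ and every sufficiently small $a$, the plant has a periodic output that is also an output of a plant with a different parameter vector.}
\item[ii)] \emph{Suppose that the unprobed motion is stable. Suppose also that, for a unit vector $v$ and some vector $e_0$, we have $g_0(\theta+v)=g_0(\theta)+De_0$ and $g_j(\theta+v)=g_j(\theta)$ for $j\ge1$. Fix sufficiently small $\alpha_0,a_0>0$, a rectangle $\Pi=[0,a_0]\times[\omega_1,\omega_2]$ of positive area, and an arbitrarily small $L_\infty$ ball around $\delta$. No measurable causal estimator has error $o(t^{-1/2})$ for every parameter $\theta+\alpha v$, $\alpha\in[0,\alpha_0]$, every perturbation in the ball, and almost every $(a,\omega)\in\Pi$.}
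\end{itemize}

\emph{Proof.} i) The equation $\dot x=(A+g_1C)x+f$ has a bounded solution operator on $2\pi/\omega$-periodic functions. For small $a$, the contraction principle therefore gives a periodic solution of the plant, with output $y$.

Take $v\ne0$ violating \eqref{ident}, and write $g_j'=g_j(\theta+v)$. Scale $v$ so that $A+g_1'C$ also has no imaginary eigenvalues. Let $x'$ be the periodic solution of
\[
\dot x'=(A+g_1'C)x'+g_0'u+\sum_{j\ge2}g_j'y^j .
\]
The two plants share $T_2,\dots,T_d$ and $T_0(\pm i\omega)$. Hence $Cx'$ and $y$ have the same Fourier coefficients, and $x'$ solves \eqref{plant} with the parameter $\theta+v$.

ii) We use Le Cam's two-point argument \cite{Tsy}. Draw $(a,\omega)$ uniformly from $\Pi$. Independently, draw the perturbation $\delta+e_0\delta_1$, where
\[
\delta_1(m+\tau)=\rho\sum_{l\ge0}2^{-l}\vartheta_{ml}\tau^l,\qquad0\le\tau<1,\quad m=0,1,\dots
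\]
The variables $\vartheta_{ml}$ are independent, with density $f(x)=\cos^2(\pi x/2)$ on $[-1,1]$. For small $\rho$, this perturbation lies in the ball, and the solutions exist for all time by Lemma 3.

Given $(a,\omega)$, the output depends on $\alpha$ and $\delta_1$ only through $\alpha u+\delta_1$. By the Taylor expansion of $u$, adding $\alpha u$ to $\delta_1$ shifts $\vartheta_{ml}$ by at most $|\alpha|a_0(2\omega_2)^l/(\rho\,l!)$. A shift by $b$ changes $\sqrt f$ by at most $\pi|b|/2$ in $L_2$. Squared Hellinger distances are subadditive over products, and the Hellinger distance bounds the total variation distance. So, for $t\ge1$, the laws of the data on $[0,t]$ under $\alpha$ and $\alpha'$ are at total variation distance at most $\mathcal C|\alpha-\alpha'|\sqrt t$.

With this $\mathcal C$, put $b_t=1/(4\mathcal C\sqrt t)$. Let $\pi_t(\alpha)$ be the probability under $\alpha$ that the error is at least $b_t$. Then $\pi_t(\alpha)+\pi_t(\alpha+2b_t)\ge1/2$. Integration over $[0,\alpha_0/2]$ gives $\int_0^{\alpha_0}\pi_t\,d\alpha\ge\alpha_0/8$ for large $t$. For an estimator with the stated property, this integral would tend to zero by dominated convergence. \eop

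In the situation of ii), the pairs $(\theta,\delta)$ and $(\theta+\alpha v,\ \delta-\alpha e_0u)$ produce the same output. Thus no fixed input works for all perturbations, and an exceptional set depending on $\delta$ is unavoidable.

\subsection{Stability analysis}
To obtain \eqref{goalB}, we use the high-gain observer of \cite{CT,GL} with a growing gain:
\begin{equation}\label{obs}
\begin{gathered}
\dot{\hat x}=A\hat x+\phi(y,u)+G(y,u)\hat\theta+D\hat\delta+L(C\hat x-y),\\
\hat\delta=-\mu(t)M(C\hat x-y),\qquad\mu(t)=1+t .
\end{gathered}
\end{equation}

\textbf{Theorem 3.} \emph{Let $\delta$ be bounded and Lipschitz, let $D$ have full column rank, and let $L$, $M$ and symmetric $P,Q>0$ satisfy}
\begin{equation}\label{match}
(A+LC)^\top P+P(A+LC)=-Q,\qquad D^\top P=MC .
\end{equation}
\emph{Whenever Theorem 1 or Theorem 2 gives \eqref{goalA}, the observer \eqref{obs} gives \eqref{goalB}.}

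\emph{Proof.} We may assume $\varepsilon<1/2$. The signal $G(y,u)$ is bounded, $\hat\delta=-\mu D^\top P\tilde x$, and
\[
\dot{\tilde x}=(A+LC)\tilde x+G\tilde\theta+D\tilde\delta .
\]
For $V=\tilde x^\top P\tilde x$, the Young inequality gives, with some $\lambda_V>0$,
\[
\dot V=-\tilde x^\top Q\tilde x+2\tilde x^\top PG\tilde\theta-2\mu\|D^\top P\tilde x\|^2-2\delta^\top D^\top P\tilde x
\le-\lambda_VV+\mathcal C\|\tilde\theta\|^2+\frac{\|\delta\|^2}{2\mu}.
\]
Hence $\|\tilde x\|=O(t^{-1/2+\varepsilon})$. Differentiating $\tilde\delta$, we get for almost all $t$
\[
\dot{\tilde\delta}=-\mu D^\top P\dot{\tilde x}-D^\top P\tilde x-\dot\delta
=-\mu\big[D^\top PD\,\tilde\delta+O(t^{-1/2+\varepsilon})\big].
\]
Since $D^\top PD>0$ and $\mu\ge1$, comparison with a large multiple of $t^{-1/2+\varepsilon}$ proves the bound for $\|\tilde\delta\|$. \eop

\section{Example}
The Duffing oscillator of \cite{GL} has $C=[1\ \ 0]$, $g_1=g_2=0$ and
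\[
A=\begin{bmatrix}0&1\\1&-0.2\end{bmatrix},\qquad
g_0=\begin{bmatrix}0\\1\end{bmatrix},\qquad
g_3=\begin{bmatrix}0\\-3\end{bmatrix},\qquad
D=\begin{bmatrix}1\\0\end{bmatrix}.
\]
Two coefficients are estimated in \cite{GL}. Here all eight entries of $g_0,\dots,g_3$ are unknown, and the hypotheses are verified analytically.

We have $r_0=r_3=2$ and $r_2=\infty$, so Assumption 3 holds and $N=9$. Further, $p_1=-(s^2+0.2s-1)$ and $p_3=-3$, while all $\tilde p_j$ have degree at most one. The identity $S_3=p_1\tilde p_3+3\tilde p_1\equiv0$ forces $\tilde p_3=\tilde p_1=0$. The other equations in \eqref{ident} give $\tilde p_2=0$ and $\tilde p_0(i\omega)=0$, so $\tilde p_0=0$ as well. Thus $v=0$, and \textbf{C1} holds. Equations \eqref{match} are satisfied by $P=I_2$, $M=1$, $L=-[1\ \ 2]^\top$ and $Q=\operatorname{diag}(2,\,0.4)$.

Let $\delta$ satisfy \textbf{C3}, with any magnitude. The signal $0.5\sin2t$ used in \cite{GL} is one such perturbation. Then
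\[
\ddot y+0.2\dot y-y+3y^3=f,\qquad f=u+\dot\delta+0.2\delta .
\]
The radially unbounded function $V=0.5\dot y^2+0.1y\dot y-0.49y^2+0.75y^4$ satisfies
\[
\dot V=-0.1\dot y^2-0.3y^4+0.1y^2+(\dot y+0.1y)f .
\]
For given $a$ and $x_0$, the solutions are therefore bounded uniformly in $\omega$. By Theorems 1b) and 3, for every $a>0$ and almost every sufficiently high $\omega$, the estimates of all eight parameters, the state and the perturbation converge to their true values. This holds whether or not the motion is chaotic.

If instead $\delta$ is only measurable but small, and $x_0$ is near the exponentially stable equilibrium $[1/\sqrt3\ \ 0]^\top$, then the unprobed motion is stable by the argument of Lemma 3. Theorem 1a) gives the eight parameters for almost every small amplitude and almost every frequency.

\section{Conclusion}
For the polynomial plants of Assumptions 2 and 3, the algebraic condition \textbf{C1} allows one sinusoid to identify any number of parameters exactly. Along stable motions, this holds for every bounded exogenous perturbation and almost every amplitude and frequency in the stability range. Along bounded motions, it holds for sufficiently smooth perturbations at almost every sufficiently high frequency. In both cases, independence and excitation of the instruments are proved rather than assumed.

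The results are asymptotic and assume a noise-free output. Their constants can be very large, since higher harmonics are weak at small amplitudes and high frequencies. Unstable motions under rough perturbations or at low frequencies remain open, as does the case of plants that violate \eqref{dom} when no feedback is applied.

\end{document}
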